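# Sharp minimax estimation of optimal treatment values with discrete covariates and partially known propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax squared risk for the optimal treatment value when the covariate takes $d$ values and the propensities are known to lie in an interval $[\epsilon,\eta]$, where $0<\epsilon\le\eta\le1-\epsilon$. With $n$ observations and $L=\log(ed)$,

$$\mathfrak R\asymp\min\left\{1,\ \frac{\eta}{\epsilon}\left(\frac{d}{nL}+\frac1{L^2}\operatorname{arsinh}^2\sqrt{\frac{dL}{n\eta}}\right)\right\},$$

with universal constants. Outcomes need only have a bounded conditional second moment. In the usual overlap model, $\eta=1-\epsilon$, the risk is asymptotic to $\beta^2d/\{16\epsilon(1-\epsilon)nL\}$ whenever this quantity vanishes and $d\to\infty$. Here $\beta$ is Bernstein's constant, and $\epsilon$ may tend to zero. This settles the sharp-constant question of CausalSmith [2026]. For every other fixed interval, the exact constant is strictly smaller with sparse cells than with dense cells, and we compute both. In particular, unbalanced randomization has no first-order cost when cells are sparse. We also find the shortest asymptotic length of an honest fixed-length confidence interval in these regimes.

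## 1 Introduction

The optimal treatment value is the mean outcome a population would reach if every covariate cell received its better arm. For a covariate with $d$ values it is a weighted sum of $d$ maxima, each with a kink where the two arms tie. When $d$ is large, the biases at these kinks accumulate and limit the accuracy of any estimator.

CausalSmith [2026, Theorem 3] showed that, for binary outcomes and propensities in $[\epsilon,1-\epsilon]$, the minimax squared risk has order $\min\{1,d/(nL)\}$. There $\epsilon$ is fixed, and its effect on the risk is not determined. That paper asks whether the normalized risk converges (its Remark 1). It also lists vanishing overlap, unbounded outcomes and confidence intervals as open.

We treat these questions in a larger family of models, in which the propensities lie in a known interval $[\epsilon,\eta]$. The choice $\eta=1-\epsilon$ gives the earlier model, and $\eta=\epsilon$ gives a randomized experiment. Our main result, Theorem 3, proves the rate in the abstract for all $n,d,\epsilon,\eta$. When $d\to\infty$ and that rate vanishes, it also gives

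$$\frac{nL}{d}\,\mathfrak R\sim\frac{\beta^2}{16}\times\begin{cases}\dfrac1{\epsilon(1-\epsilon)}&\text{if }\eta=1-\epsilon\ \text{ or }\ n\eta\gg dL,\\[3mm]\left(\sqrt{\dfrac\eta\epsilon}+\sqrt{\dfrac{1-\eta}{1-\epsilon}}\right)^2&\text{if }n\log^2(e/\eta)\ll dL.\end{cases}$$

With sparse cells, then, the risk is governed by the ratio $\eta/\epsilon$, which measures uncertainty about the propensity. Take $d=n$. In the usual overlap model, consistency requires $\epsilon\log n\to\infty$. In an experiment, any treated fraction $\epsilon=n^{-o(1)}$ suffices.

The upper bound approximates the cellwise maximum by one band-limited function of the square roots of the cell intensities, and estimates that function without bias. No pilot sample is needed. To exploit a narrow interval, we reweight the arms and smooth over rotations, so that the approximant has low degree in every direction except the total cell mass.

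The lower bound uses two priors on an analytic curve inside the model. Their difference has a gap in its Fourier spectrum, and a contour shift turns this gap into a chi-square bound. Two explicit curves cover all regimes.

Sections 2–5 give related work, the model, the results and a discussion. Proofs are in the appendices.

## 2 Related work

The treatment-choice literature studies the welfare of learned rules [Manski, 2004, Athey and Wager, 2021]. Ties between arms make the optimal value nonregular [Hirano and Porter, 2012], and Luedtke and van der Laan [2016] and Whitehouse et al. [2025] develop inference that tolerates them. Here the regressions are unrestricted over a growing alphabet, and bias dominates sampling error.

The closest result is that of CausalSmith [2026], from which we take the problem and the four-coordinate description of a cell. Its converse uses propensity $1/2$ and the $L_1$-distance bound of Jiao et al. [2018], so it cannot detect the effect of overlap. Koch et al. [2026] obtain the squared-error rate $(\log\log d/\log d)^2$ for the rescaled optimal value in a Gaussian model with known cell weights, known variances and bounded signal-to-noise ratios. The second term of our rate takes this form when $\eta=\epsilon$ and $n\epsilon\asymp d$.

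For linear targets, Zeng et al. [2024] bound the risk for the average treatment effect with many cells. Their lower bound, like ours, lets the propensity vary with the cell mass. Tan and Syrgkanis [2026] report an estimator that closes the remaining logarithmic gap at fixed overlap. Ma et al. [2021] compare known, unknown and lower-bounded behavior policies for evaluating a given policy. A known propensity makes these linear targets estimable without bias, which is not true of the optimal value.

Our methods descend from Lepski et al. [1999], who combined unbiased estimation of a trigonometric approximant with moment-matched priors. Cai and Low [2011] showed that Bernstein's constant gives the exact risk for the average absolute value of bounded Gaussian means. Zhou and Li [2019] use band-limited truncation in Gaussian models, and Polyanskiy and Wu [2019] develop the duality between estimators and chi-square lower bounds.

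We also borrow several specific tools. The variance identity behind Lemma 1 is the Poisson Fock-space isometry [Last and Penrose, 2011] in the complex form of Bargmann [1961]. Jackson smoothing on spheres is classical [Newman and Shapiro, 1964]. Priors on unnormalized intensities follow Wu and Yang [2016]. Our curves are in the spirit of the inscribed-ellipse method of Sarantopoulos [1991].

## 3 Setup and assumptions

Let $n\ge1$, $d\ge2$ and $L=\log(ed)$. Constants $c,C$ are universal, and $C_\delta$ depends only on $\delta$. The Euclidean norm is $|\cdot|$. Squares and square roots of vectors are taken coordinatewise, and complex square roots have nonnegative real part.

**Assumption 1 (Sampling).** We observe $n$ independent copies of $(X,A,Y)\in[d]\times\{0,1\}\times\mathbb R$ with law $\mathbb P$.

Write $p_x=\mathbb P(X=x)$, $\pi_x=\mathbb P(A=1\mid X=x)$ and $\mu_{ax}=E(Y\mid X=x,A=a)$.

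**Assumption 2 (Propensity interval).** Whenever $p_x>0$, we have $\pi_x\in[\epsilon,\eta]$, where $0<\epsilon\le\eta\le1-\epsilon$.

Every compact subinterval of $(0,1)$ has this form, after swapping the arm labels if necessary.

**Assumption 3 (Second moment).** $E\{(2Y-1)^2\mid X,A\}\le1$ almost surely.

Every outcome in $[0,1]$ satisfies Assumption 3, and the assumption implies $\mu_{ax}\in[0,1]$. A bound $E(Y^2\mid X,A)\le K$ reduces to it by an affine map, which multiplies all risks below by $4K$.

**Definition 1 (Models and risk).** Let $\mathcal D^{\rm mom}$ be the class of laws satisfying Assumptions 2 and 3, and let $\mathcal D^{\rm bin}$ be its subclass with $Y\in\{0,1\}$. Set

$$\Psi(\mathbb P)=\sum_xp_x\max_a\mu_{ax},\qquad \operatorname{Risk}_{\mathbb P}(\widehat V)=E\{\widehat V-\Psi(\mathbb P)\}^2 .$$

The minimax risks over the two classes are $\mathfrak R^{\rm bin}\le\mathfrak R^{\rm mom}$. A statement about $\mathfrak R$ applies to both.

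Procedures may be randomized; by Jensen's inequality this does not change $\mathfrak R$. Under consistency and conditional exchangeability, $\Psi$ is the value of the best treatment rule. Every observed law has such a causal completion: draw the potential outcomes independently of $A$ given $X$, with the observed arm-specific laws. The causal minimax risk therefore equals $\mathfrak R$, as in CausalSmith [2026].

**Definition 2 (Bernstein's constant).** Let $\beta=\inf_\psi\sup_{t\in\mathbb R}\big||t|-\psi(t)\big|$, where $\psi$ ranges over entire functions of exponential type at most one.

By a theorem of Bernstein, $\beta$ is also the limit of $m$ times the error of best uniform degree-$m$ polynomial approximation to $|t|$ on $[-1,1]$; see Lubinsky [2007] and Revers [2018]. Its value is $0.28016\ldots$ [Varga and Carpenter, 1987].

**Definition 3 (Scales and regimes).** Put

$$\rho^2=\frac\eta\epsilon\left(\frac d{nL}+\frac1{L^2}\operatorname{arsinh}^2\sqrt{\frac{dL}{n\eta}}\right),\qquad \Gamma=\sqrt{\frac\eta\epsilon}+\sqrt{\frac{1-\eta}{1-\epsilon}},$$

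$$\sigma_0=\sqrt{\frac{d}{\epsilon(1-\epsilon)nL}},\qquad\sigma_1=\Gamma\sqrt{\frac d{nL}} .$$

A sequence of parameters $(n,d,\epsilon,\eta)$ is *nonsaturated* if $d\to\infty$ and $\rho\to0$. It is *symmetric* if $\eta=1-\epsilon$, *dense* if $n\eta/(dL)\to\infty$, and *sparse* if $n\log^2(e/\eta)/(dL)\to0$.

As $\eta$ runs from $\epsilon$ to $1-\epsilon$, $\Gamma$ increases strictly from $2$ to $\{\epsilon(1-\epsilon)\}^{-1/2}$. Also $\sqrt{\eta/\epsilon}\le\Gamma\le2\sqrt{\eta/\epsilon}$. Since $L\le d$ and $\operatorname{arsinh}$ is concave on $[0,\infty)$,

$$\frac1n\le\rho^2\le\frac{2d}{n\epsilon L},\qquad\text{and}\qquad\rho^2\ge\frac d{2n\epsilon L}\quad\text{if }\eta\ge\tfrac12\text{ or }n\eta\ge dL.\tag{1}$$

## 4 Main results

We first construct the estimators. Fix a tuning parameter $\delta\in(0,1/2]$.

**Definition 4 (Cell coordinates).** An observation has the mark $\xi\in\mathbb R^4$ with $\xi_{a+}=\mathbf 1\{A=a\}Y$ and $\xi_{a-}=\mathbf 1\{A=a\}(1-Y)$. For $z=(z_{0+},z_{0-},z_{1+},z_{1-})$, let

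$$\lambda(z)=\sum_{a,\pm}z_{a\pm},\qquad m_a(z)=\frac{z_{a+}-z_{a-}}{z_{a+}+z_{a-}},\qquad F(z)=\lambda(z)\max_am_a(z).$$

Call $z\in\mathbb R_+^4$ *admissible* if $\lambda(z)>0$ and $(z_{1+}+z_{1-})/\lambda(z)\in[\epsilon,\eta]$.

For $\nu>0$, each occupied cell has an admissible intensity $z_x=\nu p_xE(\xi\mid X=x)$, and $2\Psi-1=\nu^{-1}\sum_xF(z_x)$.

**Definition 5 (Lift).** For an entire function $g$ on $\mathbb C^4$ and a cell with marks $\xi_1,\dots,\xi_j$, set

$$\widehat g=\Big[\prod_{i=1}^j(1+\xi_i\cdot\nabla)\,g\Big](0).$$

Lemma 3 constructs an entire function $G$ on $\mathbb C^4$, depending only on $\delta$, that approximates $w\mapsto\max_am_a(w^2)$. It is even in each coordinate, so $G(\sqrt z)$ is entire. We also view $G$ as a function on $\mathbb C^6$ that ignores the last two coordinates.

**Definition 6 (Reweighting and rotation).** Let

$$c_1=\frac1{\Gamma\sqrt{\epsilon\eta}},\qquad c_0=\frac1{\Gamma\sqrt{(1-\epsilon)(1-\eta)}}.$$

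Define the linear map $Bz=(c_0z_{0+},c_0z_{0-},c_1z_{1+},c_1z_{1-},y_*,y_*)$, with $y_*$ chosen so that the coordinates sum to $\lambda(z)$.

For an integer $k\ge1$, let $\theta\in[0,\pi]$ have density proportional to $\{\sin(k\theta/2)/\sin(\theta/2)\}^8\sin^4\theta$. Fix a skew-symmetric orthogonal $6\times6$ matrix $J$, and let $O$ be an independent Haar orthogonal matrix. Set $R_k=\cos\theta\,I+\sin\theta\,O^\top JO$, which is orthogonal.

**Algorithm 1 (Band-limited estimators).**

1. For the *unweighted* estimator $\widehat V^{\rm un}$, take $T=2(1-\delta)\sqrt L$ and $g(z)=\lambda(z)G(T\sqrt z)$.
2. The *reweighted* estimator $\widehat V^{\rm re}$ is defined when $n\eta\le dL$. With $c_\delta$ from Lemma 6, take
$$\ell=\max\Big\{1,\frac n{dL}\Big\},\qquad T=2(1-\delta)\sqrt{L/\ell},\qquad k=\Big\lfloor\frac{c_\delta L}{\log\{e/(\eta\ell)\}}\Big\rfloor.$$
If $k=0$, output $1/2$. Otherwise take $g(z)=\lambda(z)\,E\,G(TR_k\sqrt{Bz})$.
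3. Put $\nu=(1-\delta)n$ and draw $N\sim\operatorname{Pois}(\nu)$. If $N>n$, output $1/2$.
4. Otherwise compute the lift $\widehat g_x$ in each cell from the first $N$ observations. Output the projection onto $[0,1]$ of
$$W=\frac12+\frac1{2\nu}\sum_x\widehat g_x .$$

**Theorem 1 (Risk bounds).** *Let $\beta_\delta=\beta(1+\delta)(1-\delta)^{-3/2}$ and $\mathbb P\in\mathcal D^{\rm mom}$.*

*(a) The unweighted estimator satisfies*

$$\operatorname{Risk}_{\mathbb P}(\widehat V^{\rm un})^{1/2}\le\Big\{\frac{\beta_\delta}4+C_\delta(\sigma_0+d^{-\delta/8})\Big\}\sigma_0,\qquad\operatorname{Risk}_{\mathbb P}(\widehat V^{\rm un})\le\frac{C_\delta d}{nL}\sum_x\frac{p_x}{\pi_x(1-\pi_x)}.$$

*(b) If $n\eta\le dL$, then*

$$\operatorname{Risk}_{\mathbb P}(\widehat V^{\rm re})^{1/2}\le\Big\{\frac{\beta_\delta}4+C_\delta(\sqrt\ell\,\sigma_1+d^{-\delta/8})\Big\}\sqrt\ell\,\sigma_1+\frac{C_\delta\Gamma}L\log\frac e{\eta\ell}.$$

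The unweighted estimator uses neither $\epsilon$ nor $\eta$, and its second bound needs overlap only on average.

The converse involves one more scale,

$$\sigma_2=\frac1L\left\{\sqrt{\frac\eta\epsilon}\operatorname{arsinh}\sqrt{\frac{(1-\epsilon)dL}{\eta n}}+\operatorname{arsinh}\sqrt{\frac{\epsilon\, dL}{(1-\epsilon)n}}\right\}.$$

Put $\sigma_*=\max(\sigma_1,\sigma_2)$. Concavity of $\operatorname{arsinh}$ and $\epsilon\le1/2$ give $\rho^2\le\sigma_1^2+2\sigma_2^2$, and $\sigma_1,\sigma_2\le 2\rho$. Hence

$$\rho/\sqrt3\le\sigma_*\le2\rho.\tag{2}$$

**Theorem 2 (Lower bound).** *Along every nonsaturated sequence,*

$$\mathfrak R^{\rm bin}\ge\{1-o(1)\}\,\beta^2\sigma_*^2/16 .$$

*For fixed $t\in(0,1)$, every interval procedure of length at most $(1-t)\beta\sigma_*/2$ has worst-case coverage at most $1/2+o(1)$ over $\mathcal D^{\rm bin}$.*

The two theorems together give the main result.

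**Theorem 3 (Uniform rate and exact constants).**

*(a) There are universal constants $0<c\le C$ such that, for all $n,d,\epsilon,\eta$,*

$$c\min(1,\rho^2)\le\mathfrak R^{\rm bin}\le\mathfrak R^{\rm mom}\le C\min(1,\rho^2).$$

*In particular, $\mathfrak R\asymp\min\{1,d/(n\epsilon L)\}$ when $\eta=1-\epsilon$.*

*(b) Along every nonsaturated sequence that is symmetric or dense,*

$$\mathfrak R\sim\frac{\beta^2}{16\,\epsilon(1-\epsilon)}\,\frac d{nL}.$$

*(c) Along every nonsaturated sparse sequence,*

$$\mathfrak R\sim\frac{\beta^2\Gamma^2}{16}\,\frac d{nL}.$$

*The constants in (b) and (c) are attained by $\widehat V^{\rm un}$ and $\widehat V^{\rm re}$ respectively, with $\delta\to0$ slowly enough.*

The rate in Theorem 3 of CausalSmith [2026] is the binary, symmetric, fixed-$\epsilon$ case of (a). Part (b) shows that the limit in Remark 1 of that paper exists and equals $\beta^2/\{16\epsilon(1-\epsilon)\}$.

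**Theorem 4 (Consistency and confidence intervals).**

*(a) Let $d\to\infty$. If $\eta=1-\epsilon$, then $\mathfrak R\to0$ exactly when $d=o(n\epsilon\log d)$. If $\eta=\epsilon$, then $\mathfrak R\to0$ exactly when $d=o(n\log d)$ and $\log_+\{d/(n\epsilon)\}=o(\log d)$.*

*(b) Let $(\widehat V,\sigma)$ be $(\widehat V^{\rm un},\sigma_0)$ in the setting of Theorem 3(b), and $(\widehat V^{\rm re},\sigma_1)$ in that of Theorem 3(c). For each $t\in(0,1)$ there is a $\delta$ for which the interval $\widehat V\pm(1+t)\beta\sigma/4$ has coverage tending to one, uniformly over $\mathcal D^{\rm mom}$. No procedure of half-length at most $(1-t)\beta\sigma/4$ has asymptotic worst-case coverage above $1/2$.*

## 5 Discussion and limitations

For fixed $\epsilon$ and $\eta$, the normalized risk $nL\mathfrak R/d$ has a common limit along all nonsaturated sequences if and only if $\eta=1-\epsilon$. To see this, compare $n=d$ with $n=d^2$ in Theorem 3. The positive answer to the sharp-constant question thus depends on the symmetry of the usual overlap condition.

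For a randomized experiment the sparse constant is $\beta^2/4$, whatever the allocation. When $d=n$, a design with $\log(1/\epsilon)=o(\sqrt{\log n})$ has the same first-order risk as a balanced one. With dense cells, unbalanced allocation costs the familiar factor $1/\{4\epsilon(1-\epsilon)\}$.

The proofs suggest an explanation. Information about the kink comes from the few cells that contain unusually many observations from the rare arm. If the propensity can be large, a small share of large cells with high propensity produces the same counts and masks this information. A narrow interval limits the masking.

### 5.1 Limitations and future work

For asymmetric intervals, we determine only the order of the risk between the sparse and dense regimes. The same is true for any interval when $d$ is bounded or $\rho$ does not vanish. Only two arms are considered. The constants $C_\delta$ are large, and we make no claim that the estimators are computationally efficient or accurate at moderate $d$.

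# Appendices

## A Analytic ingredients for the upper bound

Let $Z\in\mathbb C^4$ have independent circular Gaussian coordinates with $E|Z_j|^2=1$. Then $|Z|^2$ is Gamma$(4,1)$, so $E|Z|^2e^{t|Z|^2}<\infty$ for $t<1$. For $z\in\mathbb R^4_+$ define $z'$ by $z_j'=z_j+\sqrt{z_j}\,Z_j$.

**Lemma 1 (Unbiased lift).** *Let $g$ be entire with real Taylor coefficients and $|g(y)|\le Ke^{K|y|}$ for some $K$. Consider a cell of a $\operatorname{Pois}(\nu)$ sample, with intensity $z$. Under Assumption 3,*

$$E\widehat g=g(z),\qquad\operatorname{Var}\widehat g\le E|g(z')-g(z)|^2 .$$

*Proof.* 1. Put $\Sigma=\nu p_xE(\xi\xi^\top\mid X=x)$ and $z^\circ=z+\Sigma^{1/2}Z$. For real $t$, the lift of $e_t(y)=e^{t\cdot y}$ is $\prod_i(1+t\cdot\xi_i)$. Summing over the Poisson count gives

$$E\,\widehat e_t\widehat e_u=\exp\{(t+u)\cdot z+t^\top\Sigma u\}=E\,e_t(z^\circ)\overline{e_u(z^\circ)}.$$

We may expand in powers of $(t,u)$, since $E\prod_i(1+s|\xi_i|)^2<\infty$ for all $s>0$. Comparing coefficients yields, for polynomial $g$,

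$$E\widehat g=g(z),\qquad E\widehat g^{\,2}=E|g(z^\circ)|^2.$$

2. By Cauchy's estimate, the Taylor polynomials of a general $g$ are bounded by $2Ke^{2K|y|}$. Evaluated at $z^\circ$, they therefore converge in $L^2$. By step 1 their lifts form a Cauchy sequence in $L^2$. These lifts equal $\widehat g$ once the degree reaches the cell count, so both identities extend to $g$. The mean value property gives $Eg(z^\circ)=g(z)$, and hence $\operatorname{Var}\widehat g=E|g(z^\circ)-g(z)|^2$.

3. The matrix $\operatorname{diag}(z)-\Sigma$ is block diagonal, with block

$$(z_{a+}+z_{a-})\,E\{Y(1-Y)\mid X=x,A=a\}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$

for arm $a$. Assumption 3 makes it positive semidefinite. Thus $z'$ has the law of $z^\circ$ plus an independent circular Gaussian vector. In this coupling $E\{g(z')\mid z^\circ\}=g(z^\circ)$, and Jensen's inequality finishes the proof. ∎

We often use the scalar identity

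$$2(\operatorname{Im}\sqrt y)^2=|y|-\operatorname{Re}y.\tag{3}$$

**Lemma 2 (Square-root displacement).** *We have $|\sqrt{z'}-\sqrt z|\le|Z|$ and $|\operatorname{Im}\sqrt{z'}|\le|Z|/2$. The same bounds hold with $\lambda(z'),\lambda(z)$ in place of $z',z$.*

*Proof.* Let $y=t^2+t\zeta$ with $t>0$ and $\zeta\in\mathbb C$. Since $|\sqrt y+t|\ge t$, we get $|\sqrt y-t|\le|\zeta|$. Also

$$|y|=t|t+\zeta|\le\tfrac12(t^2+|t+\zeta|^2)=\operatorname{Re}y+\tfrac12|\zeta|^2,$$

so (3) gives $|\operatorname{Im}\sqrt y|\le|\zeta|/2$. Both bounds are trivial for $t=0$. Apply them to each coordinate. For the totals, Cauchy–Schwarz gives $\lambda(z')=\lambda(z)+\sqrt{\lambda(z)}\,\zeta$ with $|\zeta|\le|Z|$. ∎

For $w=(w_0,w_1)\in\mathbb R^2\times\mathbb R^2$, put

$$H(w)=\max_am_a(w^2),\qquad r(w)=(|w_0|^{-2}+|w_1|^{-2})^{-1/2},$$

with $r=0$ if either block vanishes.

**Lemma 3 (Band-limited approximant).** *There is an entire $G$ on $\mathbb C^4$, real on $\mathbb R^4$ and even in each coordinate, with the following properties. For all $\zeta\in\mathbb C^4$ and all real $w$ with $r=r(w)>0$,*

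$$|G(w)-H(w)|\le\min\Big\{\frac{(1+\delta)\beta}r+\frac{C_\delta}{r^2},\ \frac{C_\delta}r\Big\},\tag{4}$$

$$|G(\zeta)|\le C_\delta e^{|\operatorname{Im}\zeta|},\qquad|G(w+\zeta)-G(w)|\le\frac{C_\delta|\zeta|}re^{|\operatorname{Im}\zeta|}.\tag{5}$$

*Proof.* 1. *One dimension.* Let $\varsigma=\sqrt{1+\delta}$. Choose $\psi$ of exponential type at most one, real on $\mathbb R$, with $\sup_t\big|\psi(t)-|t|\big|\le\varsigma\beta$. By the Paley–Wiener–Schwartz theorem its spectrum lies in $[-1,1]$. So $\psi=\psi*\varphi$ for a Schwartz function $\varphi$, and $\psi'=(\psi-|\cdot|)*\varphi'+\operatorname{sign}*\varphi$ is bounded.

2. *A phase with gradient at most one.* On $\{r>0\}$, write $m_a=m_a(w^2)$ and set

$$\tau=\frac{m_1-m_0}2,\qquad S=r\sin\tau,\qquad U=\frac{m_0+m_1}2+|\tau|-|\sin\tau|.$$

Then $H=U+|S|/r$. In polar coordinates $w_a=|w_a|(\cos\phi_a,\sin\phi_a)$ we have $m_a=\cos2\phi_a$. Hence

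$$|\nabla\tau|^2=\sum_a\frac{\sin^22\phi_a}{|w_a|^2}\le\frac1{r^2},\qquad|\nabla r|^2=\sum_a\frac{r^6}{|w_a|^6}\le1,\qquad\nabla r\cdot\nabla\tau=0 .$$

It follows that $r$ is 1-Lipschitz and $|\nabla S|^2\le\cos^2\tau+\sin^2\tau=1$.

By homogeneity, $|\nabla^jm_a|\le Cr^{-j}$ and $|\nabla^jr^{-2}|\le Cr^{-2-j}$ for $j\le2$. The function $|t|-|\sin t|$ is $C^2$ on $[-1,1]$. So for $j=0,1,2$,

$$|\nabla^jU|\le Cr^{-j},\qquad|\nabla^jS|\le Cr^{1-j},\qquad|\nabla^jr^{-1}|\le Cr^{-1-j}.\tag{6}$$

3. *Construction.* Let $\widetilde H=U+\psi(S)/r$ on $\{r\ge1\}$, and let $\widetilde H=0$ elsewhere. Then $|\widetilde H|\le2$, and $|\widetilde H-H|\le\varsigma\beta/r$ on $\{r\ge1\}$. Choose a real radial Schwartz function $\Phi$ whose Fourier transform equals one near the closed unit ball and is supported in the ball of radius $\varsigma$. It is entire, with

$$|\Phi(\zeta)|\le C_\delta(1+|\zeta|)^{-7}e^{\varsigma|\operatorname{Im}\zeta|}.\tag{7}$$

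Put $G_0=\widetilde H*\Phi$. This function is entire, even in each coordinate, and bounded by $C_\delta e^{\varsigma|\operatorname{Im}\zeta|}$.

4. *Approximation.* Fix $w$ with $r=r(w)\ge2$. With all coefficients evaluated at $w$, define

$$H_w(h)=U+\nabla U\cdot h+(r^{-1}+\nabla r^{-1}\cdot h)\,\psi(S+\nabla S\cdot h).$$

Because $|\nabla S|\le1$, the spectrum of $H_w$ lies in the closed unit ball. Therefore $\int H_w\Phi=H_w(0)=\widetilde H(w)$.

We claim that $|\widetilde H(w+h)-H_w(h)|\le C_\delta|h|^2/r^2$ for all real $h$. For $|h|\le r/2$, the segment from $w$ to $w+h$ stays where $r(\cdot)\in[r/2,3r/2]$. By (6), the Taylor remainders of $U$, $r^{-1}$ and $S$ are at most $C|h|^2$ times $r^{-2}$, $r^{-3}$ and $r^{-1}$. The claim follows because $\psi$ is Lipschitz and $|\psi(S(w+h))|\le Cr$. For $|h|>r/2$, use $|\widetilde H|\le2$ and $|H_w(h)|\le C_\delta(1+|h|/r)^2$.

Integrating against $\Phi$ gives $|G_0-H|\le\varsigma\beta/r+C_\delta/r^2$ for $r\ge2$. Since $G_0-H$ is bounded, this bound extends to $r<2$, and $|G_0-H|\le C_\delta/r$ for all $r>0$.

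5. *Increments.* For all real $h$ and all $w$ with $r>0$,

$$|\widetilde H(w+h)-\widetilde H(w)|\le C_\delta(1+|h|)/r .$$

This follows from (6) if $r\ge2$ and $|h|\le r/2$, and from boundedness otherwise. By analytic continuation, $\int\Phi(\zeta-h)\,dh=1$ for complex $\zeta$. So (7) gives

$$|G_0(w+\zeta)-\widetilde H(w)|\le C_\delta(1+|\zeta|)e^{\varsigma|\operatorname{Im}\zeta|}/r.$$

A bound of the same form then holds for $G_0(w+\zeta)-G_0(w)$. Schwarz's lemma on $|\zeta|\le1$ replaces $1+|\zeta|$ by $|\zeta|$.

Finally set $G(\zeta)=G_0(\zeta/\varsigma)$. As $H$ and $r$ are homogeneous of degrees zero and one, (4) and (5) follow. ∎

**Lemma 4 (Angular smoothing).** *For $T>0$ and $k\ge1$, the function $f(y)=E\,G(TR_k\sqrt y)$ is entire on $\mathbb C^6$. Let $q$ be a probability vector in $\mathbb R^6$, let $\lambda>0$ and $\lambda'\in\mathbb C$, and put $\mathcal E=e^{T|\operatorname{Im}\sqrt{\lambda'}|}$.*

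*(i) If $r(\sqrt q)>0$, then $|f(\lambda q)-G(T\sqrt{\lambda q})|\le C_\delta/\{k\,r(\sqrt q)\}$. Here $r$ is computed from the first four coordinates.*

*(ii) $|f(\lambda'q)|\le C_\delta\mathcal E$ and $|f(\lambda'q)-f(\lambda q)|\le C_\delta k^5\lambda^{-1/2}|\sqrt{\lambda'}-\sqrt\lambda|\,\mathcal E$.*

*(iii) Let $M>0$, let $u\in\mathbb C^6$ have coordinate sum zero, and put $\vartheta=\|u\|_1/\max(|\lambda'|,M)$. Then*

$$|f(\lambda'q+u)-f(\lambda'q)|\le C_\delta^k\,\vartheta(1+\vartheta)^{2k}e^{T\sqrt M}\mathcal E .$$

*Proof.* 1. The law of $R_k$ is invariant under orthogonal conjugation. So $E\,G(R_k\zeta)$ is even in each coordinate, and $f$ is entire. By (5),

$$|f(y)|\le C_\delta e^{T|\operatorname{Im}\sqrt y|}.\tag{8}$$

For a unit vector $\omega$, the vector $O^\top JO\omega$ is uniform on the unit sphere of $\omega^\perp$. The polar angle of a uniform point on $\mathbb S^5$ has density proportional to $\sin^4\theta$. Hence $R_k\omega$ has a density on $\mathbb S^5$ proportional to $\{\sin(k\theta/2)/\sin(\theta/2)\}^8$, where $\theta$ is the angle to $\omega$.

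This kernel is a polynomial of degree at most $4k$ in $\cos\theta$. It is at most $\min(k,\pi/\theta)^8$, and at least $ck^8$ for $\theta\le1/k$. Its integral against $\sin^4\theta$ is therefore at least $ck^3$, and against $\theta\sin^4\theta$ at most $Ck^2$. So the density is at most $Ck^5$, and $E|R_k\omega-\omega|\le E\theta\le C/k$.

2. Part (i) follows from the last bound and (5), with $\omega=\sqrt q$. The first bound in (ii) is (8). For the second, apply (5) at $w=T\sqrt\lambda R_k\omega$. The function $1/r\le1/|w_0|+1/|w_1|$ is integrable on $\mathbb S^5$, so $E\{1/r(R_k\omega)\}\le Ck^5$.

3. For each $t>0$, step 1 shows that $\omega\mapsto E\,G(tR_k\omega)$ agrees on the sphere with a polynomial of degree at most $4k$. Averaging over sign changes makes it a polynomial of degree at most $2k$ in $\omega^2$. Thus all derivatives of $f$ of order $2k+1$ in zero-sum directions vanish on the positive orthant, and hence on $\mathbb C^6$. So $f$ is a polynomial of degree at most $2k$ on each hyperplane $\sum_jy_j=\lambda'$.

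4. We show that $|f(\lambda'q+u')|\le C_\delta^ke^{T\sqrt M}\mathcal E$ for all zero-sum $u'$ with $\|u'\|_1\le\max(|\lambda'|,M)$.

If $|\lambda'|\le M$, then (3) gives $|\operatorname{Im}\sqrt{\lambda'q+u'}|^2\le(\operatorname{Im}\sqrt{\lambda'})^2+M/2$, and (8) applies.

If $|\lambda'|>M$, view $f(\lambda'\tilde q)$, for $\sum_j\tilde q_j=1$, as a polynomial in $\tilde q_1,\dots,\tilde q_5$. By (ii) it is bounded by $C_\delta\mathcal E$ on $[0,1/5]^5$. Bernstein's growth inequality bounds a polynomial of degree $m$ at $\zeta\in\mathbb C$ by $(1+2|\zeta|)^m$ times its maximum modulus on $[-1,1]$. Applied in each variable, it gives the bound $C_\delta43^{10k}\mathcal E$ when all $|\tilde q_j|\le2$. This covers $\tilde q=q+u'/\lambda'$.

5. By step 4 and Cauchy's estimate, the $j$th coefficient of the polynomial $t\mapsto f(\lambda'q+tu)$ has modulus at most $C_\delta^ke^{T\sqrt M}\mathcal E\vartheta^j$. Summing over $1\le j\le2k$ proves (iii). ∎

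**Lemma 5 (Weights).** *We have $c_1\le1/\eta$ and $c_0\le1$. For admissible $z$, the vector $q=Bz/\lambda(z)$ is a probability vector with $r(\sqrt q)\ge1/\Gamma$.*

*Proof.* Since $\epsilon+\eta\le1$, we have $c_1\ge c_0$. Hence, for $t\in[\epsilon,\eta]$,

$$c_1t+c_0(1-t)\le c_1\eta+c_0(1-\eta)=1 .$$

This gives the bounds on the weights and $y_*\ge0$. If $z$ has propensity $t$, then $r(\sqrt q)^{-2}=1/(c_1t)+1/\{c_0(1-t)\}$. This is convex in $t$. It equals $\Gamma^2$ at $t=\epsilon$, and $\Gamma^2\{c_1\epsilon+c_0(1-\epsilon)\}\le\Gamma^2$ at $t=\eta$. ∎

**Lemma 6 (Cellwise bias and variance).** *Consider an occupied cell with intensity $z$. Write $\lambda=\lambda(z)=\nu p_x$ and $\kappa=\{\pi_x(1-\pi_x)\}^{-1/2}$.*

*(a) For the unweighted $g$,*

$$|E\widehat g-F(z)|\le\min\Big\{\frac{(1+\delta)\beta\kappa\sqrt\lambda}T+\frac{C_\delta\kappa^2}{T^2},\ \frac{C_\delta\kappa\sqrt\lambda}T\Big\},\qquad\operatorname{Var}\widehat g\le C_\delta\kappa^2\lambda\,d^{1-\delta}.$$

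*(b) There is a $c_\delta>0$ such that, for the reweighted $g$ with $k\ge1$,*

$$|E\widehat g-F(z)|\le\frac{(1+\delta)\beta\Gamma\sqrt\lambda}T+\frac{C_\delta\Gamma^2}{T^2}+\frac{C_\delta\Gamma\lambda}k,\qquad\operatorname{Var}\widehat g\le C_\delta\ell\lambda\,d^{1-\delta/2}.$$

*Proof.* Lemma 1 applies to both functions, by (5) and (8). Write $\lambda'=\lambda(z')$, so that $|\lambda'-\lambda|\le\sqrt\lambda|Z|$. In both cases $T\le2(1-\delta)\sqrt L$, and hence

$$T|Z|\le(1-\delta)(L+|Z|^2).\tag{9}$$

1. *Part (a).* We have $r(T\sqrt z)=T\sqrt\lambda/\kappa$, so (4) gives the bias bound. By (5) and Lemma 2,

$$|g(z')-g(z)|\le|\lambda'-\lambda||G(T\sqrt{z'})|+\lambda|G(T\sqrt{z'})-G(T\sqrt z)|\le C_\delta\kappa\sqrt\lambda\,|Z|e^{T|Z|/2}.$$

Square this, apply (9), and take expectations.

2. *Bias in (b).* Reweighting does not change $m_0$ or $m_1$. The bound follows from (4), Lemma 4(i) and Lemma 5.

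3. *Increment in (b).* Write $Bz=\lambda q$ and $Bz'=\lambda'q+u$. The vector $u=B(z'-z)-(\lambda'-\lambda)q$ has sum zero. Since $z_{1\pm}\le\lambda\eta$, Lemma 5 gives $\|u\|_1\le C\sqrt{\lambda/\eta}\,|Z|$. Decompose

$$g(z')-g(z)=\lambda'\{f(\lambda'q+u)-f(\lambda'q)\}+(\lambda'-\lambda)f(\lambda'q)+\lambda\{f(\lambda'q)-f(\lambda q)\}.$$

Apply Lemmas 2 and 4 with $M=\delta^2L\ell/256$, noting that $|\lambda'|\vartheta\le\|u\|_1$. This gives

$$|g(z')-g(z)|\le C_\delta^k\sqrt{\lambda/\eta}\,|Z|(1+\vartheta)^{2k}e^{T|Z|/2+T\sqrt M}.$$

4. *Variance in (b).* Lemma 2 gives $\sqrt\lambda\le|\lambda'|^{1/2}+|Z|$. Therefore

$$\vartheta\le C\eta^{-1/2}\big(|Z|/\sqrt M+|Z|^2/M\big).$$

As $\ell\ge1$ and $\eta\ell\le1$, we get $1+\vartheta\le C_\delta(\eta\ell)^{-1/2}e^{|Z|^2/L}$. Also $2T\sqrt M\le\delta L/4$. Hence, for some $K_\delta\ge e$ that depends only on $\delta$ and for every $k\ge1$,

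$$|g(z')-g(z)|^2\le\ell\lambda\Big(\frac{K_\delta}{\eta\ell}\Big)^{3k}|Z|^2\exp\Big\{T|Z|+\frac{4k}L|Z|^2+\frac{\delta L}4\Big\}.$$

Take $c_\delta=\delta/(12\log K_\delta)$. The $k$ of Algorithm 1 then satisfies $\{K_\delta/(\eta\ell)\}^{3k}\le e^{\delta L/4}$ and $4k/L\le\delta/2$. By (9), the right side is at most $\ell\lambda|Z|^2e^{(1-\delta/2)(L+|Z|^2)}$. Take expectations. ∎

## B Spectral matching and lower-bound details

**Lemma 7 (Dual function).** *For $0<\delta<\beta$ there is a real even Schwartz function $D$, with Fourier transform in $C_c^\infty(\mathbb R\setminus[-1,1])$, such that $\int|D|=2$ and $\int|s|D(s)\,ds\ge2(\beta-\delta)$.*

*Proof.* Suppose that $\big|\int|s|D\big|\le(\beta-\delta)\|D\|_1$ for every real $D$ with such a transform. By the Hahn–Banach theorem there is a function $\varphi$ with $\|\varphi\|_\infty\le\beta-\delta$ such that $|s|-\varphi(s)$ annihilates all these $D$. It then has spectrum in $[-1,1]$, so it agrees almost everywhere with an entire function of type at most one. This contradicts Definition 2.

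So some $D$ violates the inequality. Its even part has the same integral against $|s|$ and no larger $L^1$ norm. Multiply that even part by a suitable constant. ∎

Since $\int D=0$, the positive and negative parts $D^+$ and $D^-$ are even probability densities. Put $\gamma_\pm=\int|s|D^\pm(s)\,ds$, so that $\gamma_+-\gamma_-\ge2(\beta-\delta)$.

For the rest of this appendix, fix $\delta\in(0,\beta)$ and a nonsaturated sequence. By (1), $n\to\infty$. Set

$$\lambda_*=(1+\delta)n/d,\qquad v=(1+\delta)L.$$

**Definition 7 (Testing curve).** A testing curve consists of the following objects at each index of the sequence:

- a map $z(\zeta)=w(\zeta)^2$, where $w:\mathbb C\to\mathbb C^4$ is entire, real on $\mathbb R$, and has bounded imaginary part on $0\le\operatorname{Im}\zeta\le v$;
- a continuous *background* $b:\mathbb R\to\mathbb R_+^4$;
- numbers $\alpha_0,\alpha_1>0$ whose sum $\alpha$, the *slope*, tends to zero.

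For all large indices and all real $s$ we require the following.

**(C1)** The vectors $z(s)$ and $b(s)$ are admissible, with $1\le\lambda(z(s))/\lambda_*\le1+\alpha^2s^2$ and $1\le\lambda(b(s))/\lambda_*\le CL^2(1+s^2)$.

**(C2)** At both vectors $|m_a|\le2\alpha|s|$. For each fixed $s$, $m_a(z(s))=2(2a-1)\alpha_as+o(\alpha)$.

**(C3)** $\sum_j|z_j(s+iv)-b_j(s)|^2/b_j(s)\le v$, where $0/0=0$.

**Lemma 8 (Two priors).** *Given a testing curve, there are priors $\Pi_\pm$ on $\mathcal D^{\rm bin}$ with two properties. The total variation distance between the mixtures $\int\mathbb P^{\otimes n}d\Pi_\pm$ tends to zero, and $(2\Psi-1)/\alpha\to\gamma_\pm$ in $\Pi_\pm$-probability.*

*Proof.* 1. *Construction.* Let $h$ be the density proportional to $(1+|s|)^{-8}$. Draw the cell intensities $z_1,\dots,z_d$ independently. With probability $1-L^{-3}$, use $z(s)$ with $s\sim D^\pm$. Otherwise use $b(s)$ with $s\sim h$.

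Put $\Lambda=\sum_x\lambda(z_x)\ge(1+\delta)n$. The entries of $z_x/\Lambda$ are the atoms of a law $\mathbb P\in\mathcal D^{\rm bin}$, and $2\Psi-1=\Lambda^{-1}\sum_xF(z_x)$.

2. *The target.* By (C1), $\Lambda/(d\lambda_*)$ is at least one and has mean at most $1+C_\delta\alpha^2+C/L$. So it tends to one in probability.

Consider the independent variables $F(z_x)/(\lambda_*\alpha)$. By (C1) and (C2), their second moments are at most $C_\delta L$, and the background contributes $O(1/L)$ to their mean. The function $F(z(s))/(\lambda_*\alpha)$ is dominated by $2|s|(1+s^2)$, and its even part tends to $|s|$. As $D^\pm$ are even, the mean tends to $\gamma_\pm$. Since $L/d\to0$, Chebyshev's inequality gives the second property.

3. *Contour shift.* For $y\in\mathbb C^4$ and a count vector $\mathbf n$, let $\mathsf p_y(\mathbf n)=\prod_je^{-y_j}y_j^{n_j}/n_j!$. Let $\mathbb M_\pm$ be the mixtures of these Poisson laws under the one-cell priors.

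On the real line $D=2\operatorname{Re}D_1$, where $D_1(\zeta)=\int_1^\infty\chi(t)e^{it\zeta}dt$ for some $\chi\in C_c^\infty(1,\infty)$. Integration by parts gives

$$|D_1(\zeta)|\le C_\delta(1+|\zeta|)^{-8}e^{-\operatorname{Im}\zeta}\qquad(\operatorname{Im}\zeta\ge0).$$

By (3), $|\mathsf p_{z(\zeta)}(\mathbf n)|\le e^{2|\operatorname{Im}w(\zeta)|^2}$, which is bounded on the strip. The background cancels in $\mathbb M_+-\mathbb M_-$, and we may move the contour to height $v$:

$$|\mathbb M_+(\mathbf n)-\mathbb M_-(\mathbf n)|\le2\Big|\int\mathsf p_{z(s)}(\mathbf n)D_1(s)\,ds\Big|\le C_\delta e^{-v}\int|\mathsf p_{z(s+iv)}(\mathbf n)|\,h(s)\,ds .$$

4. *Chi-square bound.* The background gives $\mathbb M_-(\mathbf n)\ge L^{-3}\int\mathsf p_{b(s)}(\mathbf n)h(s)\,ds$. Summing the exponential series gives

$$\sum_{\mathbf n}\frac{|\mathsf p_y(\mathbf n)|^2}{\mathsf p_b(\mathbf n)}=\exp\sum_j\frac{|y_j-b_j|^2}{b_j}.$$

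By Cauchy–Schwarz and (C3),

$$\chi^2(\mathbb M_+,\mathbb M_-)\le C_\delta L^3e^{-2v}\int\sum_{\mathbf n}\frac{|\mathsf p_{z(s+iv)}(\mathbf n)|^2}{\mathsf p_{b(s)}(\mathbf n)}\,h(s)\,ds\le C_\delta L^3e^{-v}=o(1/d).$$

Hence $\operatorname{TV}(\mathbb M_+^{\otimes d},\mathbb M_-^{\otimes d})\to0$.

5. *Fixed sample size.* Given the intensities, the counts are those of $\operatorname{Pois}(\Lambda)$ independent draws from $\mathbb P$. Order the draws at random and keep the first $n$. This map does not depend on the parameter, and it yields $\mathbb P^{\otimes n}$ whenever there are at least $n$ draws. The failure probability is at most $\Pr[\operatorname{Pois}\{(1+\delta)n\}<n]\to0$. Data processing gives the first property. ∎

Both of our curves have the form

$$w_{a\pm}=\{P_a\pm(2a-1)Q_a\}/\sqrt2 .$$

At any complex argument,

$$|z_{a+}|+|z_{a-}|=|P_a|^2+|Q_a|^2,\qquad|z_{a+}|-|z_{a-}|=2(2a-1)\operatorname{Re}(P_a\overline{Q_a}).\tag{10}$$

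The backgrounds have the form $b_{a\pm}(s)=|z_{a\pm}(s+iv)|/\Theta_a$ with $\Theta_a\ge1$. Expanding the square and using (3) gives, at $s+iv$,

$$\sum_\pm\frac{|z_{a\pm}-b_{a\pm}|^2}{b_{a\pm}}=4(\operatorname{Im}P_a)^2+4(\operatorname{Im}Q_a)^2+(\Theta_a-1)^2(b_{a+}+b_{a-}).\tag{11}$$

Write $(\epsilon_1,\epsilon_0)=(\epsilon,1-\epsilon)$.

**Lemma 9 (The line).** *There is a testing curve with slope $\sigma_1/\{2(1+\delta)\}$.*

*Proof.* Put $(\eta_1,\eta_0)=(\eta,1-\eta)$ and

$$P_a=\sqrt{\lambda_*\epsilon_a},\qquad Q_a(\zeta)=\sqrt{\frac{\eta_a}{4v}}\,\zeta,\qquad\Theta_a=1,\qquad\alpha_a=\sqrt{\frac{\eta_a}{4v\lambda_*\epsilon_a}}.$$

The slope is as stated, and it vanishes by (2).

At $\zeta=s$ and at $\zeta=s+iv$, the arm totals in (10) are $\lambda_*\epsilon_a+\eta_a|\zeta|^2/(4v)$. The propensity is therefore a convex combination of $\epsilon$ and $\eta$. The cell total lies between $\lambda_*$ and $\lambda_*(1+\alpha^2|\zeta|^2)$. This proves (C1).

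By (10), $m_a=2(2a-1)\alpha_as/(1+\alpha_a^2|\zeta|^2)$ at the two vectors, which proves (C2). Summing (11) over the arms gives $v(\eta_0+\eta_1)=v$, which proves (C3). ∎

**Lemma 10 (The ellipse).** *There is a testing curve with slope $\sigma_2/\{2(1+\delta)\}$.*

*Proof.* 1. This time put $(\eta_1,\eta_0)=(\eta,1-\epsilon)$, so that $\eta_a\ge\epsilon_a$. Define $t_a>0$ by

$$\lambda_*\eta_a\sinh^2(2t_av)=(1-\epsilon_a)v,$$

and set

$$P_a(\zeta)=\sqrt{\lambda_*\epsilon_a}\cos t_a\zeta,\quad Q_a(\zeta)=\sqrt{\lambda_*\eta_a}\sin t_a\zeta,\quad\Theta_a=\cosh2t_av,\quad\alpha_a=t_a\sqrt{\eta_a/\epsilon_a}.$$

Since $v/\lambda_*=dL/n$, the slope is as stated. It vanishes by (2), and $t_a\le\alpha_a$.

2. For real $t$ and $y$ we have $|\cos(t+iy)|^2=\cos^2t+\sinh^2y$ and $|\sin(t+iy)|^2=\sin^2t+\sinh^2y$. These two quantities sum to $\cosh2y$. So at both $z(s)$ and $b(s)$, the total of arm $a$ lies in $\lambda_*[\epsilon_a,\eta_a]$.

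The control total is thus $\lambda_*(1-\epsilon)$, and the treated total is $\lambda_*u$ with $u\in[\epsilon,\eta]$. The propensity $u/(u+1-\epsilon)$ lies in $[\epsilon,\eta]$. Moreover $\lambda(z(s))=\lambda_*\{1+(\eta-\epsilon)\sin^2t_1s\}$ and $\lambda_*\le\lambda(b(s))\le2\lambda_*$. This proves (C1).

3. By (10),

$$m_a(z(s))=(2a-1)\frac{\sqrt{\eta_a/\epsilon_a}\,\sin2t_as}{1+(\eta_a/\epsilon_a-1)\sin^2t_as}.$$

The denominator lies in $[1,1+\alpha^2s^2]$, so (C2) holds at $z(s)$. Moving from $s$ to $s+iv$ leaves $\operatorname{Re}(P_a\overline{Q_a})$ unchanged and increases $|P_a|^2+|Q_a|^2$. Hence $|m_a(b(s))|\le|m_a(z(s))|$.

4. Put $y=t_av$. The right side of (11) is at most

$$4\lambda_*\eta_a\sinh^2y+4\lambda_*\eta_a\sinh^4y=\lambda_*\eta_a\sinh^22y=(1-\epsilon_a)v .$$

Summing over the arms proves (C3). ∎

## C Verification note

The proofs have not been machine-checked. They rely on textbook Fourier, complex and functional analysis, and on standard facts about divergences and two-point testing [Tsybakov, 2009, Chapter 2]. The results quoted after Definition 2 serve only to identify $\beta$ and show that it is positive. No theorem of CausalSmith [2026] is assumed.

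## D Proofs of the main results

*Proof of Theorem 1.* 1. Extend the sample to an infinite sequence, so that $W$ is defined for every $N$. The cells are then independent, and a null cell contributes $g(0)=0$. Projection cannot increase the error, so

$$\operatorname{Risk}_{\mathbb P}(\widehat V)^{1/2}\le|EW-\Psi|+(\operatorname{Var}W)^{1/2}+\Pr(N>n)^{1/2}.$$

By Chebyshev's inequality, $\Pr(N>n)\le1/(\delta^2n)\le C_\delta d^{-\delta/4}\cdot d/(nL)$.

2. For (a), sum Lemma 6(a) over the cells and use $\sum_x\sqrt{p_x}\le\sqrt d$. This gives

$$|EW-\Psi|\le\frac{\beta_\delta}4\sigma_0+C_\delta\sigma_0^2,\qquad\operatorname{Var}W\le C_\delta d^{-\delta/4}\sigma_0^2,\tag{12}$$

and hence the first bound. For the second, put $\bar\kappa^2=\sum_xp_x/\{\pi_x(1-\pi_x)\}$. The other bias bound in Lemma 6(a) and Cauchy–Schwarz give $|EW-\Psi|^2\le C_\delta\bar\kappa^2d/(nL)$. The variance is at most $C_\delta\bar\kappa^2d^{1-\delta}/n$, which is of no larger order.

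3. For (b), first let $k=0$. Then $\log\{e/(\eta\ell)\}>c_\delta L$, and the bound is trivial. If $k\ge1$, then $1/k\le C_\delta\log\{e/(\eta\ell)\}/L$. Summing Lemma 6(b) gives

$$|EW-\Psi|\le\frac{\beta_\delta}4\sqrt\ell\,\sigma_1+C_\delta\ell\sigma_1^2+\frac{C_\delta\Gamma}L\log\frac e{\eta\ell},\qquad\operatorname{Var}W\le C_\delta d^{-\delta/4}\ell\sigma_1^2.\tag{13}$$

Step 1 completes the proof. ∎

*Proof of Theorem 2.* 1. Fix $\delta\in(0,\beta)$. At each index use the curve of Lemma 9 or Lemma 10, whichever has the larger slope. Thus $\alpha=\sigma_*/\{2(1+\delta)\}$. Let $E_\pm$ denote joint expectation under the priors of Lemma 8, and put $\Delta=\gamma_+-\gamma_-$.

2. For any estimator set $\widehat\gamma=(2\widehat V-1)/\alpha$, and let $\phi(u)=\min(u^2,\Delta^2)$. This loss is bounded and Lipschitz. The two conclusions of Lemma 8 therefore give, uniformly over estimators,

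$$\frac4{\alpha^2}\sup_{\mathbb P}\operatorname{Risk}_{\mathbb P}(\widehat V)\ge\frac12\sum_\pm E_\pm\phi(\widehat\gamma-\gamma_\pm)-o(1)\ge\frac12E_+\sum_\pm\phi(\widehat\gamma-\gamma_\pm)-o(1).$$

The last sum is always at least $\Delta^2/2$. Hence $\liminf4\mathfrak R^{\rm bin}/\alpha^2\ge\Delta^2/4\ge(\beta-\delta)^2$. Letting $\delta\downarrow0$ gives the risk bound.

3. On the scale of $\widehat\gamma$, the interval has length at most $2(1-t)(1+\delta)\beta$. For small $\delta$ this is less than $2(\beta-\delta)\le\Delta$. So there are fixed neighborhoods of $\gamma_+$ and $\gamma_-$ that the interval cannot both meet. By Lemma 8, its average coverages under the two priors sum to at most $1+o(1)$. ∎

*Proof of Theorem 3.* 1. *Upper bound in (a).* Take $\delta=1/2$. The constant estimator handles $\rho\ge1$, so let $\rho<1$. If $n\eta\ge dL$, use Theorem 1(a) and (1). Otherwise put $y=dL/(n\eta)>1$. Then

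$$1\le\log\{e/(\eta\ell)\}\le\log(ey)\le C\operatorname{arsinh}\sqrt y,\qquad\sqrt\ell\,\sigma_1=\Gamma\max\{\sqrt{d/(nL)},1/L\}\le C\rho .$$

Theorem 1(b) now bounds the risk by $C\rho^2$.

2. *Lower bound in (a), large $d$.* There are universal $d_0$ and $\rho_0\in(0,1)$ such that $\mathfrak R^{\rm bin}\ge\beta^2\rho^2/49$ whenever $d\ge d_0$ and $\rho\le\rho_0$. Otherwise some nonsaturated sequence would contradict Theorem 2 and (2).

Now let $d\ge d_0$ and $\rho>\rho_0$. As a function of $n$, $\rho^2$ decreases to zero, while $n\rho^2$ is nondecreasing. So at the first larger sample size with $\rho\le\rho_0$, we have $\rho^2\ge\rho_0^2/2$. The minimax risk is nonincreasing in $n$, so it is at least $\beta^2\rho_0^2/98$ at the original sample size.

3. *Lower bound in (a), $d<d_0$.* Put all mass on one cell, with propensity $\epsilon$ and control mean zero. Compare treated means $1/2$ and $1/2+u$, where $u=\frac14\min\{1,(n\epsilon)^{-1/2}\}$. The one-observation chi-square divergence is $4\epsilon u^2\le1/(4n)$. The product laws are thus within total variation $1/2$, and the two-point method gives $\mathfrak R^{\rm bin}\ge cu^2$. By (1), $\rho^2\le2d_0/(n\epsilon)$, which completes the bound. The symmetric form of the rate also follows from (1).

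4. *Part (b).* By (1), $\sigma_0\to0$. Theorem 1(a) gives $\limsup\mathfrak R^{\rm mom}/\sigma_0^2\le\beta_\delta^2/16$ for every $\delta$. In the symmetric case $\sigma_1=\sigma_0$. In the dense case both arguments of $\operatorname{arsinh}$ in $\sigma_2$ vanish, so

$$\sigma_2\sim\sqrt{\frac d{nL}}\left(\sqrt{\frac{1-\epsilon}\epsilon}+\sqrt{\frac\epsilon{1-\epsilon}}\right)=\sigma_0 .$$

In either case Theorem 2 gives the matching lower bound.

5. *Part (c).* Eventually $n\le dL$, so $\ell=1$. We have $\sigma_1\to0$ by (2), and sparsity gives $\Gamma\log(e/\eta)/L=o(\sigma_1)$. Theorem 1(b) yields $\limsup\mathfrak R^{\rm mom}/\sigma_1^2\le\beta_\delta^2/16$ for every $\delta$, and Theorem 2 gives the matching lower bound.

Since $\beta_\delta\to\beta$ as $\delta\downarrow0$, a diagonal choice of $\delta$ attains both constants. ∎

*Proof of Theorem 4.* Part (a) follows from Theorem 3(a). For $\eta=\epsilon$, use $\operatorname{arsinh}\sqrt{Ly}=\frac12\log_+y+O\{\log(eL)\}$, which holds uniformly in $y>0$, with $y=d/(n\epsilon)$.

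For (b), choose $\delta$ with $\beta_\delta<(1+t)\beta$. In the sparse case $\log(e/\eta)/L\to0$, so $k\ge1$ eventually. By (12) or (13), uniformly over $\mathcal D^{\rm mom}$,

$$|EW-\Psi|\le\{\beta_\delta/4+o(1)\}\sigma,\qquad\operatorname{Var}W=o(\sigma^2).$$

Also $\Pr(N>n)\to0$. Chebyshev's inequality gives coverage tending to one. The converse is the second statement of Theorem 2, because $\sigma_*\ge\{1-o(1)\}\sigma$. ∎

## References

S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 89:133–161, 2021.

V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 14:187–214, 1961.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

CausalSmith. Minimax estimation of optimal treatment values with discrete covariates. Manuscript, September 10, 2026.

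K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 80:1769–1790, 2012.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64:6672–6706, 2018.

B. Koch, W. Chou, A. Bibaut, and N. Kallus. Policy learning with weak signals. arXiv:2610.10167, 2026.

G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150:663–690, 2011.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

D. S. Lubinsky. On the Bernstein constants of polynomial approximation. *Constructive Approximation*, 25:303–366, 2007.

A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44:713–742, 2016.

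C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.

C. F. Manski. Statistical treatment rules for heterogeneous populations. *Econometrica*, 72:1221–1246, 2004.

D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, pages 208–219. Birkhäuser, 1964.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

M. Revers. Extremal polynomials and entire functions of exponential type. arXiv:1801.05008, 2018.

Y. Sarantopoulos. Bounds on the derivatives of polynomials on Banach spaces. *Mathematical Proceedings of the Cambridge Philosophical Society*, 110:307–312, 1991.

J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

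A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. S. Varga and A. J. Carpenter. On a conjecture of S. Bernstein in approximation theory. *Mathematics of the USSR-Sbornik*, 57:547–560, 1987.

J. Whitehouse, Q. Chen, M. Austern, and V. Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. Preprint, 2025.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

F. Zhou and P. Li. A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010, 2019.
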